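\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\wgt}{\mathsf{wgt}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\title{The Price of Runlength Constraints in\\ Average-Case Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological DNA-based storage calls for non-adaptive group testing matrices in which any two $1$'s of a column are separated by at least $d$ $0$'s. Agarwal, Milenkovic, Pattabiraman and Ribeiro showed that, up to logarithmic factors, this costs no more than the column weight bound it implies. We determine how far the equivalence extends when the error probability vanishes. For quantitative tests, we find the exact capacity for every fixed number of defectives $k$ and every fixed $d\geq1$. It has a single-letter formula, and it is always strictly below the weight-constrained capacity. If $d$ is fixed and $k\to\infty$ with $k\leq n^\theta$, $\theta<1$, the optimal number of quantitative tests on $n$ items is $2\ln\binom nk/(\ln\frac{2\pi ek}{(1+\sqrt{d+1})^2}+o(1))$. For Boolean tests, we determine the difference between the two capacities up to absolute constant factors, for all fixed $k,d\geq1$. The difference is always positive and has a phase transition: for $d$ proportional to $k$, it is of order $k^{-1}$ below $d=k/\ln2$, of order $k^{-2/3}$ at that point, and of order $k^{-1/2}$ above it.
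\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing, which goes back to Dorfman~\cite{Dor43}, identifies $k$ defectives among $n$ items by testing pools of items; see~\cite{AJS19} for a survey. In Non-Adaptive Group Testing (NAGT) the pools are the rows of a binary matrix chosen in advance, and a test reports whether its pool contains a defective. In Quantitative NAGT (QNAGT) a test reports how many defectives the pool contains.

In the DNA punch card system~\cite{Tab20}, a column of the matrix is a pattern of nicks on a strand, and nicks that lie too close together are hard to read. This led Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} to require at least $d$ $0$'s between any two $1$'s of a column. Their lower bounds use just one consequence of this requirement, namely that a column has density at most about $1/(d+1)$. For NAGT they matched these bounds up to logarithmic factors, and concluded that a runlength constraint is essentially no more restrictive than a weight constraint. For QNAGT they asked whether their lower bounds are tight under a runlength constraint.

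We prove lower bounds that use the spacing of the $1$'s, and we give constructions that match them. A weight constraint limits the entropy of each test outcome. A runlength constraint also forces different outcomes to be \emph{dependent}, and our task is to measure the entropy lost in this way.

\subsection{Setting and Definitions}

Let $M$ be a binary $t\times n$ matrix, let $d\geq1$, and write $D=d+1$ throughout. A word is \emph{$d$-runlength} if the positions of any two of its $1$'s differ by at least $D$. The matrix is $d$-runlength if all its columns are. Its columns then have weight at most $\lceil t/D\rceil$.

The defective set is a uniformly random $k$-subset of $[n]$. The outcome is the coordinatewise OR of the defective columns in NAGT, and their integer sum in QNAGT. We mark the two models by the subscripts $\vee$ and $+$, and let $*$ stand for either. A \emph{scheme} is a matrix with a decoder, and its \emph{error} is the probability that the decoder does not return the defective set. By averaging, nothing is lost by taking both to be deterministic.

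\begin{defn}[Capacities]
Fix $k$ and $d$. The \emph{runlength-constrained capacity} $C_*(k,d)$ is the supremum of $\liminf_{n\to\infty}(k\ln n)/t$ over sequences of $d$-runlength schemes with vanishing error. The \emph{weight-constrained capacity} $W_*(k,d)$ is the same supremum over schemes whose columns have weight at most $\lceil t/D\rceil$.
\end{defn}

Thus the optimal number of tests is $(1+o(1))k\ln n/C_*$, and $C_*\leq W_*$. Standard arguments, recalled in Section~\ref{sec:entropy}, give
\begin{equation}\label{eq:W}
W_+=H(\Bin(k,1/D)),\qquad W_\vee=h\big((1-\rho_0)^k\big),
\end{equation}
where
\[
\rho^*=1-2^{-1/k},\qquad \rho_0=\min(\rho^*,1/D).
\]
At density $\rho^*$ a Boolean test is positive with probability $1/2$. So the weight constraint is free exactly when $D\leq D^*$, where $D^*=1/\rho^*=k/\ln2+O(1)$.

\subsection{Related Work}

For average-case $d$-runlength NAGT, Agarwal et al.~\cite{AMPR20} give the upper bound $O((d+k)\log(n/k))$ and, for $d\geq2k$, the lower bound $\Omega(d\log(n/k)/\log(d/k))$. For QNAGT they prove \cite[Theorem 10]{AMPR20} that
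\begin{equation}\label{eq:old}
t\geq\frac{2(1-\delta)k\ln(1+n/k)}{\ln(2\pi ek/D+2)}
\end{equation}
for constant $\delta>0$, large $n$ and $k\geq c_\delta\log n$. The proof bounds the entropy of each test by that of a binomial variable. Their QNAGT construction satisfies only a weight constraint. Della Fiore, Dalai and Vaccaro~\cite{DDV22} and Dalai et al.~\cite{DDRV24} improved the zero-error NAGT construction and made it efficient. We know of no earlier capacity bound for $k\geq2$ that distinguishes the two constraints.

Two boundary cases are classical. For $k=1$, the capacity is that of the $(d,\infty)$ constrained system, $\max_ph(p)/(1+dp)$; see~\cite{ZW88}. Without a constraint, the capacity for fixed $k$ is due to Malyutov~\cite{Mal78} (see also~\cite{AJS19}). It equals $\ln 2$ for NAGT, and for QNAGT it is $H(\Bin(k,1/2))$, as for the adder channel~\cite{CW79}. The leading constant $2$ for unconstrained QNAGT with $k=n^\theta$ appears in~\cite{GHKL19}.

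Several of our tools have precedents. Bounding the output entropy through a finite window of past outputs is common for single-user constrained channels, e.g.~\cite{Tha17}. Lemma~\ref{lem:concave} is a conditional form of the concavity of binomial entropy proved by Mateev~\cite{Mat78} and by Shepp and Olkin~\cite{SO81}. Theorem~\ref{thm:volume} adapts the second moment argument for coin weighing~\cite{Mos70}, and Theorem~\ref{thm:growing} uses Gallager's form of the union bound~\cite{Gal65}.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{The exact QNAGT capacity} (Theorem~\ref{thm:exact}). For all fixed $k,d\geq1$,
\begin{equation}\label{eq:exact}
C_+(k,d)=\max_{0\leq p\leq1}\ \sum_{f=0}^k\binom kf\frac{(dp)^{k-f}}{(1+dp)^k}\,H(\Bin(f,p)),
\end{equation}
and $C_+(k,d)<W_+(k,d)$. For example, $C_+(2,1)$ is about $1.142$ bits while $W_+(2,1)$ is $1.5$ bits, so the runlength constraint costs about $31\%$ more tests.

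\item \emph{The sharp form of~\eqref{eq:old}} (Theorems~\ref{thm:volume} and~\ref{thm:growing}). Fix $d$ and $\theta<1$, and let $k\to\infty$ with $k\leq n^\theta$. The optimal number of quantitative tests for vanishing error is
\[
\frac{2\ln\binom nk}{\ln\big(2\pi ek/(1+\sqrt D)^2\big)+o(1)}.
\]
In this regime we therefore answer the average-case form of the question in~\cite{AMPR20}. The bound~\eqref{eq:old} is tight to first order, and at the next order $D$ must be replaced by $(1+\sqrt D)^2$.

\item \emph{The order of the NAGT gap} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For all fixed $k,d\geq1$ we have $W_\vee-C_\vee=\Theta(G)$ with absolute implied constants, where
\begin{equation}\label{eq:G}
G=\begin{cases}
\dfrac{D}{k^2\,(1-D/D^*+k^{-1/3})}, & D\leq D^*,\\[12pt]
\dfrac kD\,\ln\left(1+\sqrt{\dfrac{\ln(D/D^*)+k^{-1/3}}{k}}\right), & D>D^*.
\end{cases}
\end{equation}
In particular, a runlength constraint is never free, even where the weight constraint is. If $k\to\infty$ and $d/k\to c\in(0,\infty)$, the gap is $\Theta(k^{-1})$ for $c<1/\ln2$ and $\Theta(k^{-1/2})$ for $c>1/\ln2$. It is $\Theta(k^{-2/3})$ in the window $d=k/\ln2+O(k^{2/3})$.
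\end{itemize}

The lower bounds apply to zero-error schemes as well, but we make no claim that they are tight for such schemes.

\subsection{Notation}

Entropies are in nats, and $h$ is the binary entropy function. We write $A\lesssim B$ if $A\leq cB$ for an absolute constant $c>0$, and $A\asymp B$ if $A\lesssim B\lesssim A$. An average over an index is denoted by $\avg$. For a random binary word $X$, we let $H_\vee(X)$ and $H_+(X)$ be the entropies of the OR and of the sum of $k$ independent copies of $X$. We often use $1/2\leq k\rho^*\leq\ln2$.

In Sections~\ref{sec:const} and~\ref{sec:lb} we put
\[
\sigma=1-D\rho_0,\qquad \beta=\ln(\rho^*/\rho_0),\qquad \tau=k^{-1/3},\qquad
\xi=\begin{cases}\sigma+\tau,&D\leq D^*,\\ (k(\beta+\tau))^{-1/2},&D>D^*.\end{cases}
\]
Note that $\beta=0$ if $D\leq D^*$, while $\sigma=0$ and $\xi\leq\tau$ if $D>D^*$. We call $(k,d)$ \emph{sparse} if $\beta+\tau>k$, which forces $D>D^*$. Otherwise $k\xi\geq1$. From~\eqref{eq:G},
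\begin{equation}\label{eq:Gcases}
G\asymp\frac kD\Big(1+\ln\frac{\beta+\tau}k\Big)\ \text{ if $(k,d)$ is sparse},\qquad
G\asymp\frac{D\rho_0^2}{\xi}\ \text{ otherwise}.
\end{equation}

\section{A Markov Construction of Runlength-Constrained Schemes}\label{sec:const}

\subsection{From Entropy to Schemes}\label{sec:entropy}

For fixed $k$, designing a scheme amounts to maximizing $H_*(X)$. The next lemma is a block version of the classical argument~\cite{Mal78}.

\begin{lem}\label{lem:coding}
Fix $k$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $X$ is a uniformly random column of a scheme with vanishing error, then $H_*(X)\geq(1-o(1))k\ln n$.
\item[(b)] Fix $\gamma>0$ and a random word $X$. Form each of $n$ columns from $N$ independent copies of $X$. If $NH_*(X)\geq(1+\gamma)k\ln n$, then the expected error of optimal decoding vanishes.
\end{enumerate}
\end{lem}
\begin{proof}
(a) With probability $1-o(1)$, $k$ independent uniform indices are distinct, and given this event they form a uniform $k$-set. Apply Fano's inequality conditionally on the event.

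(b) Let $Y$ be the outcome of independent copies $X^1,\dots,X^k$, and put
\[
h_\ell=H(Y\mid X^{\ell+1},\dots,X^k)=\sum_{j=1}^\ell I(X^j;Y,X^{j+1},\dots,X^k).
\]
By symmetry the summands are nonincreasing in $j$, so $h_\ell\geq(\ell/k)H_*(X)$. Condition on the defective columns, and consider a $k$-set that retains a given $k-\ell$ of them and replaces the rest. The probability that it produces the same outcome is a product of $N$ factors, one for each block. As functions of the defective columns these factors are i.i.d., and their logarithms have mean $-h_\ell$. By the law of large numbers, with probability $1-o(1)$ the product is at most $n^{-(1+\gamma/2)\ell}$ for all $\ell\geq1$ and all choices of the retained columns. There are at most $2^kn^\ell$ competing sets for each $\ell$, and a union bound completes the proof.
\end{proof}

To obtain~\eqref{eq:W}, let $\phi_+(\rho)=H(\Bin(k,\rho))$ and $\phi_\vee(\rho)=h((1-\rho)^k)$. Each function is concave and increasing up to its global maximum, which lies at $1/2$ and at $\rho^*$, respectively. For $\phi_+$ see~\cite{Mat78,SO81}, and for $\phi_\vee$ see~\eqref{eq:phi2} below. The upper bounds in~\eqref{eq:W} now follow from part (a), the inequality $H_*(X)\leq\sum_i\phi_*(\E X_i)$, and Jensen's inequality. For the lower bounds, apply part (b) to $L$ independent bits of mean $\rho<1/D$, conditioned to have weight at most $L/D$. As $L\to\infty$, the conditioning changes the law by $o(1)$ in total variation, and hence changes $H_*$ by $o(L)$.

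\subsection{The Construction}

All of our runlength-constrained schemes use the following procedure.

\vspace{4pt}\hrule\vspace{3pt}
\noindent$\mathsf{MarkovWord}(L,d,p)$
\vspace{3pt}\hrule\vspace{3pt}
\noindent Maintain a counter in $\{0,\dots,d\}$. For $i=1,\dots,L$:
\begin{enumerate}
\item If the counter is positive, set $X_i\gets0$ and decrease the counter by one.
\item Otherwise the word is \emph{free} at $i$. With probability $p$, set $X_i\gets1$ and set the counter to $d$. With probability $1-p$, set $X_i\gets0$.
\end{enumerate}
\vspace{3pt}\hrule\vspace{4pt}

Under the stationary law of the counter, the word is free with probability $\nu=1/(1+dp)$ and has density $\rho=p\nu$. Thus $\nu=1-d\rho$, and $\rho$ runs over $[0,1/D]$ as $p$ runs over $[0,1]$.

\begin{lem}\label{lem:markov}
Let $p\in[0,1]$ and $F\sim\Bin(k,\nu)$. Then $C_+\geq\E_F\,H(\Bin(F,p))$ and $C_\vee\geq\E\,h((1-p)^F)$.
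\end{lem}
\begin{proof}
Run $k$ independent stationary copies of the procedure, and let $F_i$ count those that are free at $i$. Given the entire past, including the counters, the number of $1$'s at $i$ has law $\Bin(F_i,p)$. The outcomes therefore satisfy $H(Y_i\mid Y_1,\dots,Y_{i-1})\geq H(Y_i\mid F_i)$, and the right-hand side is the stated expectation. Append $d$ $0$'s to the word, apply Lemma~\ref{lem:coding}(b), and let $L\to\infty$.
\end{proof}

\subsection{Analysis for NAGT}

We first collect some properties of $\phi=\phi_\vee$. Recall that $W_\vee=\phi(\rho_0)$.

\begin{lem}\label{lem:phi}
Let $s=\phi'(\rho_0)$. Then:
\begin{enumerate}
\item[(a)] $k\beta/2\leq s\leq4k\beta$;
\item[(b)] $W_\vee-\phi((1-x)\rho_0)\leq6k\rho_0(\beta x+x^2)$ for $0\leq x\leq1/2$;
\item[(c)] $W_\vee+s(z-\rho_0)-\phi(z)\gtrsim k\rho_0\min(1,(z/\rho_0-1)^2)$ for $0\leq z\leq1$.
\end{enumerate}
\end{lem}
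\begin{proof}
Write $\phi=h\circ q$ with $q(z)=1-(1-z)^k$. On $(0,\rho^*]$ we have $k/2\leq q'\leq k$, $-k^2\leq q''\leq0$, and $kz/2\leq q\leq\min(kz,1/2)$. The function $h'(q(z))$ vanishes at $\rho^*$, and its derivative with respect to $\ln z$ is $-kz/((1-z)q)\in[-4,-1]$. This gives (a). Since $0\leq h'(q)\leq1/q$, we also have
\begin{equation}\label{eq:phi2}
\frac k{4z}\leq-\phi''(z)=\frac{(q')^2}{q(1-q)}-q''h'(q)\leq\frac{6k}z\qquad(0<z\leq\rho^*).
\end{equation}
Taylor's theorem gives (b).

Let $\chi(z)$ be the left-hand side of (c). By~\eqref{eq:phi2}, $\chi(z)\geq k(z-\rho_0)^2/(16\rho_0)$ for $z\leq\min(2\rho_0,\rho^*)$. Moreover, $\chi$ is nondecreasing on $[\rho_0,1]$. This proves (c) unless $\rho^*<2\rho_0$ and $z>\rho^*$. In that case $k\rho_0\asymp1$, and Pinsker's inequality yields
\[
\chi(z)-\chi(\rho^*)\geq\ln2-h(q(z))\geq2\big(q(z)-\tfrac12\big)^2\geq\tfrac12\big(1-e^{-k(z-\rho^*)}\big)^2.
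\]
Hence $\chi(z)\gtrsim k^2(\rho^*-\rho_0)^2+\min(1,k^2(z-\rho^*)^2)\gtrsim\min(1,k^2(z-\rho_0)^2)$.
\end{proof}

\begin{thm}\label{thm:upper}
For all $k,d\geq1$, we have $W_\vee(k,d)-C_\vee(k,d)\lesssim G$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:markov} with density $\rho=(1-x)\rho_0$, where $x\in[0,1/2]$ is chosen below. Let $Q=1-(1-p)^F$. Its mean $q=1-(1-\rho)^k$ satisfies $k\rho/2\leq q\leq\min(k\rho,1/2)$. Since $Q$ is a $p$-Lipschitz function of the integer $F$,
\[
y:=\frac{\Var Q}{q^2}\leq\frac{p^2k\nu(1-\nu)}{q^2}\leq\frac{4d\rho}{k\nu}.
\]
By Jensen's inequality,
\[
\phi(\rho)-\E\,h(Q)=\E\,Q\ln\frac Qq+\E\,(1-Q)\ln\frac{1-Q}{1-q}\leq q\ln(1+y)+\frac{\Var Q}{1-q}.
\]
As $\Var Q\leq q(1-q)$ and $q\leq1/2$, the last term is at most $q\min(1,y)\leq2q\ln(1+y)$. Also, $\nu\geq1-D\rho\geq\max(\sigma,x)$. Together with Lemma~\ref{lem:phi}(b), this gives
\begin{equation}\label{eq:tradeoff}
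W_\vee-C_\vee\lesssim k\rho_0\left[\beta x+x^2+\ln\Big(1+\frac{D\rho_0}{k\max(\sigma,x)}\Big)\right].
\end{equation}
We choose $x$ as follows, and in each case compare with~\eqref{eq:Gcases}.
\begin{itemize}
\item If $D\leq D^*$ and $\sigma\geq\tau/2$, take $x=0$. The right-hand side of~\eqref{eq:tradeoff} is at most $D\rho_0^2/\sigma\asymp G$.
\item If $D\leq D^*$ and $\sigma<\tau/2$, take $x=\tau/2$. The right-hand side is $O(\tau^2)$, and $G\asymp\tau^2$ because $1/2\leq D\rho_0\leq1$.
\item If $D>D^*$ and $(k,d)$ is not sparse, take $x=\xi/2\leq\tau/2$. The bracket is at most $(\beta+\tau)\xi+2/(k\xi)=3/(k\xi)$.
\item If $(k,d)$ is sparse, take $x=1/(2(\beta+\tau))\leq\tau/2$. The bracket is at most $\frac12+\ln(1+2(\beta+\tau)/k)$.
\end{itemize}
In all four cases the right-hand side of~\eqref{eq:tradeoff} is $O(G)$.
\end{proof}

\section{Lower Bounds for Runlength-Constrained NAGT}\label{sec:lb}

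We now show that no scheme has a gap of smaller order. There are two sources of dependence. Tests at distance at most $d$ have disjoint pools, so their outcomes are negatively correlated. Furthermore, a column of density close to $1/D$ is nearly periodic over short distances, so blocks of outcomes at distance $D$ are positively correlated.

Let $X$ be any random $d$-runlength word of length $t\geq4D$. Append $d$ $0$'s and index the result by $\mathbb Z_T$, where $T=t+d$. The constraint then holds cyclically. Let $Y$ be the OR of $k$ independent copies, and let $\rho_i=\E X_i$. We write
\begin{equation}\label{eq:split}
W_\vee-\frac{H(Y)}T=\Delta_1+\Delta_2,\qquad
\Delta_1=W_\vee-\avg_i\phi(\rho_i),\qquad
\Delta_2=\frac1T\Big(\sum_iH(Y_i)-H(Y)\Big)\geq0.
\end{equation}
Define the \emph{slack} $\eta\geq0$ and the \emph{irregularity} $\delta\geq0$ of $X$ by
\[
\eta=1-D\avg_i\rho_i,\qquad \delta^2=\avg_i\delta_i^2,\qquad\text{where }\delta_i=\min(1,|\rho_i/\rho_0-1|).
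\]
Since $\rho_0=1/D$ whenever $\beta>0$, parts (a) and (c) of Lemma~\ref{lem:phi} give
\begin{equation}\label{eq:D1}
\Delta_1\gtrsim k\rho_0(\beta\eta+\delta^2).
\end{equation}

Call a position $i$ \emph{good} if $\delta_i\leq1/10$, and \emph{bad} otherwise. At most a fraction $100\delta^2$ of the positions is bad. Averaging the inequality $\rho_i\mathbf 1\{i\text{ good}\}\geq\rho_0(1-10\delta_i)$ shows that
\begin{equation}\label{eq:mass}
D\avg_i\rho_i\mathbf1\{i\text{ good}\}\geq1-\sigma-10\delta,\qquad
\eta+D\avg_i\rho_i\mathbf1\{i\text{ bad}\}\leq\sigma+10\delta.
\end{equation}
For good $i$ and $j$ we have
\begin{equation}\label{eq:const}
(1-\rho_i)^{k-1}\geq(1-\rho_i-\rho_j)^{k-1}\gtrsim1.
\end{equation}
This is trivial for $k=1$. For $k\geq2$ it follows from $\rho_i+\rho_j\leq2.2\rho^*\leq\min(0.65,\,1.6/k)$.

\subsection{From Correlation to Entropy Loss}

Given a block length $L$, let $\mathcal I_u$ be the set of good positions in $\{u,\dots,u+L-1\}$, and put
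\[
U_u=\sum_{i\in\mathcal I_u}w_i(Y_i-\E Y_i),\qquad w_i=(1-\rho_i)^{-(k-1)},\qquad \mu=kL\rho_0.
\]
By~\eqref{eq:const}, $1\leq w_i\lesssim1$ for good $i$.

\begin{lem}\label{lem:corr}
If $1\leq L\leq m\leq D$ are integers and $\mu\geq1/3$, then
\[
\Delta_2\gtrsim\frac1{L\mu^2}\Big(\avg_u\E\,U_uU_{u+m}\Big)^2.
\]
\end{lem}
\begin{proof}
Each copy of $X$ has at most one $1$ in $\mathcal I_u$. So the $Y_i$ with $i\in\mathcal I_u$ indicate which bins are occupied when $k$ balls are thrown independently, with one extra bin for the copies that miss $\mathcal I_u$. Such indicators are negatively associated~\cite{DR98}. In particular, the moment generating function of a nonnegative combination of them is at most the product of the individual ones. For $|z|\leq\sqrt3$ this gives
\[
\E\,e^{zU_u}\leq\exp\Big(\sum_{i\in\mathcal I_u}k\rho_i(e^{zw_i}-1-zw_i)\Big)\leq e^{O(z^2\mu)}.
\]
Taking $z=\pm\mu^{-1/2}$ shows that $\E\,U_u^4\lesssim\mu^2$.

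Let $P$ be the joint law of $(U_u,U_{u+m})$, let $P'$ be the product of its marginals, and let $f(x,y)=xy$. We use the Cauchy--Schwarz inequality and the fact that $\sum(\sqrt P-\sqrt{P'})^2$ is at most the relative entropy of $P$ from $P'$:
\[
(\E\,U_uU_{u+m})^2=\Big(\sum f\,(P-P')\Big)^2\leq\sum(\sqrt P-\sqrt{P'})^2\cdot2\sum f^2(P+P')\lesssim\mu^2I(U_u;U_{u+m}).
\]

The sets $\mathcal I_u$ and $\mathcal I_{u+m}$ are disjoint, and each position lies in at most $2L$ of the unions $\mathcal S_u=\mathcal I_u\cup\mathcal I_{u+m}$. Add singletons until each position is covered exactly $2L$ times. By Shearer's inequality~\cite{CGFS86}, the entropies of the restrictions of $Y$ to these sets sum to at least $2L\,H(Y)$. Rearranging,
\[
2LT\Delta_2\geq\sum_u\Big(\sum_{i\in\mathcal S_u}H(Y_i)-H(Y_{\mathcal S_u})\Big)\geq\sum_uI(U_u;U_{u+m}).
\]
The lemma follows from the last two displays and the convexity of the square.
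\end{proof}

\begin{lem}\label{lem:two}
Suppose that $\delta\leq1/100$.
\begin{enumerate}
\item[(a)] We have $\Delta_2\gtrsim D\rho_0^2$.
\item[(b)] If $\sigma\leq1/50$, and $L$ is an integer with $4\eta D\leq L\leq D/5$ and $kL\rho_0\geq1/3$, then $\Delta_2\gtrsim1/L$.
\end{enumerate}
\end{lem}
\begin{proof}
For $i\neq j$, put $A=(1-\rho_i)(1-\rho_j)$ and $c=\Cov(X_i,X_j)$. Then $\Cov(Y_i,Y_j)=(A+c)^k-A^k$, and convexity gives
\begin{equation}\label{eq:cov}
kA^{k-1}c\leq\Cov(Y_i,Y_j)\leq k(A+c)^{k-1}c.
\end{equation}

(a) Take $L=m=\lfloor D/2\rfloor$. Then $\mu\geq\min(k\rho^*,k/3)\geq1/3$. Positions $i\in\mathcal I_u$ and $j\in\mathcal I_{u+L}$ are at distance at most $d$, so $c=-\rho_i\rho_j$. By~\eqref{eq:const} and~\eqref{eq:cov}, $-\Cov(Y_i,Y_j)\gtrsim k\rho_0^2$. Furthermore,
\[
\avg_u|\mathcal I_u||\mathcal I_{u+L}|\geq\avg_uL(|\mathcal I_u|+|\mathcal I_{u+L}|-L)\geq L^2(1-200\delta^2).
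\]
Hence $-\avg_u\E\,U_uU_{u+L}\gtrsim kL^2\rho_0^2=\mu L\rho_0$. Lemma~\ref{lem:corr} gives $\Delta_2\gtrsim L\rho_0^2\asymp D\rho_0^2$.

(b) Take $m=D$ and let $S_u=\sum_{i\in\mathcal I_u}X_i$. The weights $w_i$ were chosen so that the first inequality in~\eqref{eq:cov} gives
\[
\E\,U_uU_{u+D}\geq k\Cov(S_u,S_{u+D}).
\]
For each position $i$ with $X_i=1$, let $D+g_i$ be the distance to the cyclically next $1$. Then $g_i\geq0$ and $\sum_ig_i\leq T-D\,\wgt(X)$, so $\E\sum_ig_i\leq\eta T$. If this $1$ and the next are both at good positions, the pair contributes at least $L-g_i$ to $\sum_uS_uS_{u+D}$. The number of such pairs is at least the number of $1$'s at good positions minus the number at bad positions. By~\eqref{eq:mass} and $\sigma+10\delta\leq1/8$, its expectation is at least $3T/(4D)$. Therefore
\[
\avg_u\E\,S_uS_{u+D}\geq\frac{3L}{4D}-\eta\geq\frac L{2D}.
\]
On the other hand, $\E S_u\,\E S_{u+D}\leq(1.1L/D)^2\leq L/(4D)$. Thus $\avg_u\E\,U_uU_{u+D}\geq kL/(4D)\geq\mu/4$, and Lemma~\ref{lem:corr} gives the claim.
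\end{proof}

\subsection{The Order of the Gap}

\begin{thm}\label{thm:lower}
For all $k,d\geq1$, we have $W_\vee(k,d)-C_\vee(k,d)\gtrsim G$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:coding}(a) and~\eqref{eq:split}, any lower bound on $\Delta_1+\Delta_2$ that holds for all $X$ is a lower bound on $W_\vee-C_\vee$. Using~\eqref{eq:D1} if $\delta>1/100$ and Lemma~\ref{lem:two}(a) otherwise, we already see that $W_\vee-C_\vee>0$ for every $(k,d)$.

Suppose first that $(k,d)$ is not sparse, so that $k\xi\geq1$ and $G\asymp D\rho_0^2/\xi$. We may assume that
\begin{equation}\label{eq:small}
\beta\eta+\delta^2\leq\frac{10^{-4}}{k\xi},
\end{equation}
since otherwise~\eqref{eq:D1} gives $\Delta_1\gtrsim\rho_0/\xi\geq D\rho_0^2/\xi$. In particular, $\delta\leq1/100$. If $\xi\geq1/50$, then Lemma~\ref{lem:two}(a) finishes the proof, so assume that $\xi<1/50$.

We claim that $\eta\leq2\xi$. If $\beta>\tau$, then $1/(k\xi)=(\beta+\tau)\xi\leq2\beta\xi$, and the claim follows from~\eqref{eq:small}. If $\beta\leq\tau$, then $\xi\geq\tau/\sqrt2$, so $1/(k\xi)\leq3\xi^2$. Now~\eqref{eq:small} gives $10\delta\leq\xi$, and~\eqref{eq:mass} gives $\eta\leq\sigma+\xi\leq2\xi$.

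Since $\sigma\leq\xi<1/50$, we have $D\rho_0\geq0.98$. Hence $D\geq k$ and $\xi D\geq1$. The integer $L=\lceil8\xi D\rceil$ therefore satisfies
\[
4\eta D\leq L\leq9\xi D\leq D/5,\qquad kL\rho_0\geq1.
\]
Lemma~\ref{lem:two}(b) yields $\Delta_2\gtrsim1/(\xi D)\geq D\rho_0^2/\xi$, as required.

Suppose now that $(k,d)$ is sparse, so that $k<\beta+\tau\leq1+\ln D$. Only finitely many sparse pairs have $D$ below any given constant, and the gap is positive for each of them. We may thus let $D\to\infty$, with all estimates uniform in $k$. Since $H(Y)\leq kH(X)$, the capacity of the $(d,\infty)$ constraint (the case $k=1$ of~\eqref{eq:converse} below) gives
\[
C_\vee\leq k\max_p\frac{h(p)}{1+dp}.
\]
For every $x\in(0,1)$ we have $h(p)\leq p\ln(e/p)\leq x+p\ln(1/x)$. So the maximum is at most $\max(x,\ln(1/x)/d)$. Choosing $x=(\ln d-\ln\ln d)/d$, and expanding~\eqref{eq:W}, we get
\[
C_\vee\leq\frac kD\big(\ln D-\ln\ln D+o(1)\big),\qquad W_\vee=\frac kD\Big(\ln\frac Dk+1+o(1)\Big).
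\]
The difference is at least $\frac kD\big(1+\ln\frac{\beta+\tau}k-o(1)\big)$, which is of order $G$ by~\eqref{eq:Gcases}.
\end{proof}

\section{Runlength-Constrained Quantitative Group Testing}\label{sec:QNAGT}

Quantitative tests admit exact results because the outcomes reveal how many defective columns are free. Extend a $d$-runlength word of length $t$ by $0$'s on both sides, and call it \emph{free at $i$} if its entries at $i-d,\dots,i-1$ are all $0$. A word that is not free has exactly one $1$ among these entries. So if $Y$ is the sum of $k$ such words, the number of them that are free at $i$ is
\begin{equation}\label{eq:F}
F_i=k-(Y_{i-1}+\dots+Y_{i-d}).
\end{equation}
For a random $d$-runlength word $X$, put
\[
a_i=\P\{X_i=1\},\qquad b_i=\P\{X\text{ is free at }i,\ X_i=0\}=1-(a_i+\dots+a_{i-d}).
\]
With $T=t+d$, we have
\begin{equation}\label{eq:budget}
\sum_{i=1}^T(Da_i+b_i)=T.
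\end{equation}

\subsection{The Exact Capacity}

For $a,b\geq0$ with $a+b\leq1$, let $(A,B,k-A-B)$ be multinomial with $k$ trials and probabilities $(a,b,1-a-b)$. Define
\[
\Psi(a,b)=H(A\mid A+B).
\]
The following lemma will show that nothing is gained by letting the pool sizes vary from test to test.

\begin{lem}\label{lem:concave}
The function $\Psi$ is jointly concave.
\end{lem}
\begin{proof}
Given $A+B$, the variable $A$ is binomial with success probability $a/(a+b)$. Hence
\[
\Psi(a,b)=-\E\ln\frac{(A+B)!\,a^Ab^B}{A!\,B!\,(a+b)^{A+B}}=\psi(a)+\psi(b)-\psi(a+b),
\]
where $\psi(x)=\E\ln(Z_k!)-kx\ln x$ and $Z_j\sim\Bin(j,x)$. For $k\geq2$,
\[
\frac{\mathrm d^2}{\mathrm dx^2}\E\ln(Z_k!)=k(k-1)\,\E\ln\frac{Z_{k-2}+2}{Z_{k-2}+1}=\frac kx\,\E\,g(Z_{k-1}),
\]
where $g(z)=z\ln(1+1/z)$ and $g(0)=0$. For $k=1$ the first and last expressions both vanish. Thus
\[
\psi''(x)=-k\kappa(x)/x,\qquad \kappa(x)=1-\E\,g(Z_{k-1}).
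\]
Since $g$ is increasing and less than $1$, the function $\kappa$ is positive and nonincreasing. At an interior point, the second derivative of $-\Psi/k$ in a direction $(y,z)$ is therefore
\[
\kappa(a)\frac{y^2}a+\kappa(b)\frac{z^2}b-\kappa(a+b)\frac{(y+z)^2}{a+b}\geq\kappa(a+b)\Big(\frac{y^2}a+\frac{z^2}b-\frac{(y+z)^2}{a+b}\Big).
\]
This is nonnegative by the Cauchy--Schwarz inequality. Concavity extends to the boundary by continuity.
\end{proof}

\begin{thm}\label{thm:exact}
For all $k,d\geq1$,
\[
C_+(k,d)=\max_{0\leq\rho\leq1/D}\Psi(\rho,1-D\rho)<W_+(k,d).
\]
The maximum equals the right-hand side of~\eqref{eq:exact}.
\end{thm}
\begin{proof}
Let $\rho=p/(1+dp)$ and $(a,b)=(\rho,1-D\rho)$. Then $a+b=\nu$ and $a/(a+b)=p$. So $\Psi(\rho,1-D\rho)=\E_F\,H(\Bin(F,p))$ with $F\sim\Bin(k,\nu)$. This is the sum in~\eqref{eq:exact}, and it is achievable by Lemma~\ref{lem:markov}.

For the converse, let $X$ be any random $d$-runlength word of length $t$, and let $Y$ be the sum of $k$ independent copies. A word with a $1$ at $i$ is free at $i$. Hence $(Y_i,F_i-Y_i,k-F_i)$ is multinomial with probabilities $(a_i,b_i,1-a_i-b_i)$. By~\eqref{eq:F}, $F_i$ is a function of the earlier outcomes. With $\rho=\frac1T\sum_ia_i$, the chain rule, Lemma~\ref{lem:concave} and~\eqref{eq:budget} give
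\begin{equation}\label{eq:converse}
H(Y)\leq\sum_{i=1}^TH(Y_i\mid F_i)=\sum_{i=1}^T\Psi(a_i,b_i)\leq(t+d)\,\Psi(\rho,1-D\rho).
\end{equation}
Lemma~\ref{lem:coding}(a) now gives the formula for $C_+$.

Finally, $\Psi(\rho,1-D\rho)$ vanishes at both endpoints and is positive between them, so a maximizer satisfies $0<\rho<1/D$. There $\Cov(A,A+B)=kd\rho^2>0$, and hence $H(A\mid A+B)<H(A)=H(\Bin(k,\rho))\leq W_+$.
\end{proof}

\subsection{A Growing Number of Defectives}

Put
\[
v=(1+\sqrt D)^{-2},\qquad\Lambda=\ln(2\pi evk).
\]
We begin with a lower bound that holds for all $n$, $k$ and $d$.

\begin{thm}\label{thm:volume}
Let $\gamma>0$. Every $d$-runlength QNAGT scheme with error $\epsilon<\gamma/(1+\gamma)$ satisfies
\[
\frac{t+d}2\,\ln\left(2\pi e\Big(\sqrt{(1+\gamma)vk}+\tfrac12\Big)^2\right)\geq\ln\binom nk+\ln\Big(\frac\gamma{1+\gamma}-\epsilon\Big).
\]
\end{thm}
\begin{proof}
Define $a_i$ and $b_i$ from a uniformly random column, and let $p_i=a_i/(a_i+b_i)$, with $0/0=0$. Let $Y$ be the outcome of the random defective set, and put $R_i=Y_i-p_iF_i$ for $i\in[T]$.

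A defective column contributes $1-p_i$ to $R_i$ if it has a $1$ at $i$, contributes $-p_i$ if it is free and has a $0$, and contributes nothing otherwise. Over all $n$ columns these contributions have mean $0$ and variance $a_ib_i/(a_i+b_i)$. Draws without replacement have nonpositive covariances, so
\[
\E R_i^2\leq k\frac{a_ib_i}{a_i+b_i}\leq kv(Da_i+b_i).
\]
The second step uses $(1/a+1/b)(Da+b)\geq(1+\sqrt D)^2$. By~\eqref{eq:budget}, $\E\|R\|_2^2\leq kvT$. By Markov's inequality, at least $(\frac\gamma{1+\gamma}-\epsilon)\binom nk$ defective sets are decoded correctly and satisfy $\|R\|_2^2\leq(1+\gamma)kvT$.

These sets have distinct outcomes. If two outcomes first differ at $i$, then they have the same $F_i$, so their values of $R_i$ differ by at least $1$. The open unit cubes centered at the corresponding vectors $R$ are therefore disjoint. They lie in a ball of radius $r\sqrt T$ in $\mathbb R^T$, where $r=\sqrt{(1+\gamma)kv}+1/2$. This ball has volume at most $(2\pi er^2)^{T/2}$.
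\end{proof}

The Markov construction attains this bound when $d$ is fixed. Take $p=1/(1+\sqrt D)$, so that $\nu=1/\sqrt D$ and $\nu p(1-p)=v$. Let $P_\ell$ be the law of the sum of $\ell$ independent outputs of $\mathsf{MarkovWord}(t,d,p)$, each started with its counter at $0$.

\begin{lem}\label{lem:renyi}
Fix $d$ and $\gamma>0$, and let $k\to\infty$ with $t=\Omega(k)$. There are constants $\lambda\in(0,1]$ and $c>0$ such that, for large $k$, the quantity $m_\ell=\sum_yP_\ell(y)^{1+\lambda}$ satisfies
\begin{enumerate}
\item[(a)] $\ln m_\ell\leq-ct$ for all $\ell\geq1$;
\item[(b)] $\ln m_\ell\leq-\frac{\lambda t}2\big(\ln(2\pi ev\ell)-\gamma/2\big)$ for $\sqrt k\leq\ell\leq k$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) As in~\cite[Lemma 13]{AMPR20}, Young's inequality for convolutions gives $m_\ell\leq m_1$. A word is free at least $t/D$ times, and $p\leq1/2$. Hence $m_1\leq\max_yP_1(y)^\lambda\leq(1-p)^{\lambda t/D}$ for every $\lambda>0$.

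(b) Let $Q_f$ be the mass function of $\Bin(f,p)$. Let $Y\sim P_\ell$, and define $F_i$ by~\eqref{eq:F} with $\ell$ in place of $k$. Then $P_\ell(Y)=\prod_iQ_{F_i}(Y_i)$, so
\[
m_\ell=\E\prod_{i=1}^tV_i,\qquad V_i=Q_{F_i}(Y_i)^\lambda\leq1.
\]
By the local limit theorem, as $f\to\infty$,
\[
\sum_yQ_f(y)^{1+\lambda}=(1+o(1))\,(2\pi fp(1-p))^{-\lambda/2}(1+\lambda)^{-1/2}.
\]
Since $\ln(1+\lambda)/\lambda\to1$ as $\lambda\to0$, we can fix $\lambda,\zeta>0$ so that, for large $\ell$ and all $f\geq(\nu-2\zeta)\ell$, this sum is at most
\[
r:=\exp\Big(-\frac\lambda2\big(\ln(2\pi ev\ell)-\gamma/4\big)\Big).
\]

The counter is an irreducible aperiodic Markov chain. So there is a constant $B_0$ such that, from any state, it is at $0$ with probability at least $\nu-\zeta$ after any number of steps that is at least $B_0$. Split the rows into blocks of length $B=\lceil\ln^2k\rceil$, and condition on everything before a given block. By Hoeffding's inequality, $F_i\geq(\nu-2\zeta)\ell$ holds in each of the last $B-B_0$ rows of the block, except with probability $Be^{-2\zeta^2\ell}$. Given the rows before $i$, the mean of $V_i\mathbf1\{F_i\geq(\nu-2\zeta)\ell\}$ is at most $r$. The conditional mean of $\prod V_i$ over the block is therefore at most
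\[
r^{B-B_0}+Be^{-2\zeta^2\sqrt k}\leq2r^{B-B_0},
\]
where we used $r^B\geq e^{-O(\ln^3k)}$. Multiplying over the $\lfloor t/B\rfloor$ complete blocks gives
\[
\ln m_\ell\leq t\ln r+O\Big(\frac{t\ln k}B+B\ln k\Big)=t\ln r+o(t),
\]
uniformly in $\ell$. This implies (b).
\end{proof}

\begin{thm}\label{thm:growing}
Fix $d\geq1$, $\theta\in(0,1)$ and $\gamma>0$, and let $k\to\infty$ with $k\leq n^\theta$. There are $d$-runlength QNAGT schemes with vanishing error and
\[
t=\left\lceil\frac{2\ln\binom nk}{\Lambda-\gamma}\right\rceil.
\]
There are none with vanishing error and $t\leq2\ln\binom nk/(\Lambda+\gamma)$.
\end{thm}
\begin{proof}
If the error vanishes, Theorem~\ref{thm:volume} gives
\[
(t+d)\big(\Lambda+\ln(1+\gamma)+o(1)\big)\geq2\ln\binom nk-O(1).
\]
In particular, $t=\Omega(k)$. If also $t(\Lambda+\gamma)\leq2\ln\binom nk$, then $\ln(1+\gamma)<\gamma$ forces $t=O(\ln k)$, a contradiction.

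For the construction, draw the $n$ columns independently from $P_1$. The stated value of $t$ is $(2+o(1))k\ln(n/k)/\ln k$, which is $\Omega(k\ln n/\ln k)$. Decoding can fail only if, for some $\ell\geq1$, there are $\ell$ defective columns and $\ell$ non-defective columns with the same sum. Conditioning on the former and using $\min(1,x)\leq x^\lambda$, we bound the expected error by
\[
\sum_{\ell=1}^k\binom k\ell\sum_yP_\ell(y)\min\left(1,\binom n\ell P_\ell(y)\right)\leq\sum_{\ell=1}^k\binom k\ell\binom n\ell^\lambda m_\ell.
\]
Let $E_\ell$ be the logarithm of the $\ell$-th term on the right. It suffices to show that $E_\ell\leq-\Omega(k)$ uniformly in $\ell$. We consider three ranges, with a constant $\alpha\in(0,1/2)$ that is chosen in the first.

If $\ell\geq(1-\alpha)k$, then $\ln\binom n\ell\leq\ln\binom nk\leq t(\Lambda-\gamma)/2$. Lemma~\ref{lem:renyi}(b) gives
\[
E_\ell\leq kh(\alpha)-\frac{\lambda t}2\Big(\frac\gamma2+\ln(1-\alpha)\Big).
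\]
Since $t=\Omega(k)$, this is $-\Omega(k)$ once $\alpha$ is small enough.

If $\sqrt k\leq\ell\leq(1-\alpha)k$, we use $\binom k\ell\leq2^k$ and $\ln\binom n\ell\leq\ell\ln(n/k)+k$. Lemma~\ref{lem:renyi}(b) gives
\[
E_\ell\leq\lambda k\ln(n/k)\Big(\frac\ell k-\frac{\ln\ell}{\ln k}+o(1)\Big).
\]
The function $\ell/k-\ln\ell/\ln k$ is convex in $\ell$, and it is at most $-\alpha+o(1)$ at both ends of the range.

If $\ell<\sqrt k$, then Lemma~\ref{lem:renyi}(a) gives $E_\ell\leq2\sqrt k\ln n-ct=-\Omega(t)$.
\end{proof}

For NAGT, the outcomes do not determine $F_i$, and the argument of~\eqref{eq:converse} is not available. The exact value of $C_\vee(k,d)$ for $k\geq2$, and the constants hidden in Theorems~\ref{thm:upper} and~\ref{thm:lower}, remain to be found.

\end{document}
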